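\documentclass[12pt,leqno]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsthm,amsmath,amssymb}
\usepackage{natbib}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\theoremstyle{remark}
\newtheorem{example}{Example}

\begin{document}
\title{When abstinence matches a vaccine}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a short-run model of partner search with adverse selection and quadratic payoffs, a uniformly lower benefit from partners reduces welfare, whereas a vaccine raises it. This paper finds how far better-designed abstinence campaigns can close the gap. Suppose all types are initially active and the vaccine is evaluated at its best equilibrium. Then no campaign makes everyone as well off as a vaccine with efficacy above $1/2$, even if the campaign is nonlinear and conditions on private types. The limit is $1/4$ for linear campaigns, about $0.243$ for those that treat all types alike, and about $0.601$ if behaviour can be dictated. These constants hold for any finite number of types and are sharp with two. Higher sharp limits apply if the least infected types may be inactive. If other types may be inactive too, then a campaign can beat any given imperfect vaccine.
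\end{abstract}

A government fighting a sexually transmitted disease can make each contact safer or persuade people to want fewer contacts. \cite{heinsalu2019} shows that these policies have opposite short-run effects. A vaccine improves payoffs. An equal cut in everyone's benefit per partner makes the pool of partners riskier and lowers payoffs. The same paper gives an example in which discouraging only the high-risk type helps everybody, including that type. Some abstinence campaigns therefore act like a weak vaccine. This paper asks how strong a vaccine a campaign can replace.

Say that a campaign \emph{matches efficacy $v$} if every type does at least as well under it as in the best equilibrium with a vaccine that removes a fraction $v$ of the risk per contact. The campaign in Heinsalu's example matches an efficacy of about $1.4\%$. One might hope to approach $100\%$ by choosing the population and the campaign well, because near a tipping point a slight change in the behaviour of the riskiest people greatly changes the pool.

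With Heinsalu's quadratic payoffs and all types initially active, the limit is instead $50\%$. It is $25\%$ if the campaign can only lower each type's benefit per partner, as in the example. A campaign that cannot tell types apart, but can single out large numbers of partners, has the limit $24.28\%$ after rounding. The bounds do not depend on the number of types, their frequencies or their infection rates, and two-type examples approach each of them.

The reason for the limits is that a campaign improves the pool only by changing its composition. The likely carriers must be held back relative to everyone else. Mild restraint benefits them, because it attracts safer partners, but severe restraint stops them from using the safer pool. A vaccine involves no such conflict.

The limits are higher when the low-risk people have left the pool, because bringing them back is especially valuable. Examples show that the limits disappear if high-risk people may also be inactive, if a small minority may be overruled, or if infection rates adjust to their long-run levels.

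\subsection*{Literature}

The model is due to \cite{kremer1996}, and the closest work is \cite{heinsalu2019}. The latter signs the effects of linear preference changes and of medical interventions for two types. Its results give the zero entries of Proposition~\ref{prop:main} below for two types, and its Example~1 shows that a targeted linear campaign can match some positive efficacy. The present paper finds the greatest possible size of that effect and also covers nonlinear campaigns. With behaviour taken as given, \cite{kremer1994} and \cite{kremer+morcom1998} show that less activity by low-activity people can raise long-run prevalence. They suggest stressing condoms or directing messages at the most active.

That intervention can yield Pareto improvements under adverse selection is familiar from \cite{wilson1977} and \cite{greenwald+stiglitz1986}. The proof of Lemma~\ref{lem:cap} uses the usual comparison of a second-order private loss with a first-order external gain. \cite{kang2026} compares price and quantity regulation of an externality under different assumptions on selection. The contribution here is a set of exact bounds on how large the Pareto improvement can be.

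Measuring inefficiency by the change in resources that would offset it goes back to \cite{debreu1951}. The same idea underlies the comparison of an optimal auction with one more bidder \citep{bulow+klemperer1996} and of selfish routing with optimal routing of twice the traffic \citep{roughgarden+tardos2002}. In lemons markets, \cite{durvasula+roughgarden2026} bound equilibrium gains from trade relative to the first best under distributional conditions. The current paper instead compares each type's payoff under two policies. These works do not give bounds of the kind proved below.

\section{Campaigns and vaccines in the pool of partners}
\label{sec:model}

The setting is that of \cite{heinsalu2019}, with $n\geq2$ types. Type $k$ has population share $\alpha_k>0$, benefit parameter $\theta_k$ and infected fraction $Y_k$, where
\[
0<\theta_1<\dots<\theta_n,\qquad 0\leq Y_1\leq\dots\leq Y_n\leq 1,\qquad Y_1<Y_n .
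\]
The $Y_k$ are fixed, so the analysis concerns the short run. Type $k$ chooses activity $i_k\geq0$. Prevalence in the pool is
\begin{equation}
\label{W}
W:=\frac{\sum_k\alpha_ki_kY_k}{\sum_k\alpha_ki_k},
\end{equation}
with $W:=Y_n$ if nobody is active. The payoff of type $k$ is $\pi_k=(\theta_k-W)i_k-\psi i_k^2$.

Choose units so that $\psi=1/2$. Multiplying all $\theta_k$, $Y_k$ and $i_k$ by one constant multiplies all payoffs by its square, so examples may ignore the restriction $Y_n\leq1$.\footnote{\cite{heinsalu2019} takes $i_k\in[0,1]$, with $\psi$ large enough that the upper bound is slack. Every example below can be put in that form by scaling down $\theta_k,Y_k$ and choosing $\psi$ large.}

Write $x^+:=\max\{x,0\}$. When the cost per partner is $p$, the best responses $(\theta_k-p)^+$ produce a prevalence denoted $w(p)$. The function $w$ is positive and continuous on $[0,\infty)$. It is also nondecreasing: below $\theta_n$ and away from kinks,
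\[
w'(p)=\frac{\sum_{k:\theta_k>p}\alpha_k[w(p)-Y_k]}{\sum_k\alpha_k(\theta_k-p)^+}\geq0,
\]
because weighting by activity raises the mean of $Y_k$ among the active. Equilibria are the fixed points of $w$. The \emph{baseline} $W_0$ is the smallest one, which is Pareto dominant. It is \emph{stable} if $w'(W_0)<1$.

A \emph{vaccine} of efficacy $v\in(0,1)$ multiplies the risk per partner by $\kappa:=1-v$. This is equivalent to multiplying every $Y_k$ by $\kappa$, so it also describes treatment. Let $P$ be the smallest fixed point of $\kappa w$. The \emph{vaccine payoff} of type $k$ is $\frac12[(\theta_k-P)^+]^2$. Because $\kappa w(0)>0$ and $\kappa w(\kappa W_0)\leq\kappa W_0$,
\begin{equation}
\label{P}
0<P\leq\kappa W_0\qquad\text{and}\qquad \kappa w(p)\geq p\ \text{ for all }p\in[0,P].
\end{equation}

An abstinence \emph{campaign} replaces the old utility $\pi_k$ with the new utility $\pi_k-g_k(i_k)$, where $g_k$ is continuous and nondecreasing and $g_k(0)=0$. A \emph{targeted} campaign may use any such functions, whereas a \emph{uniform} campaign uses the same one for all types. A campaign is \emph{linear} if $g_k(i)=\tau_ki$, which lowers $\theta_k$ by $\tau_k$. A \emph{cap} at $K$ is the function $g(i)=\theta_n(i-K)^+$, which makes activity above $K$ undesirable.

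In an equilibrium of a campaign, each $i_k$ maximises the new utility given the prevalence $y$ obtained from~\eqref{W}. Since $g_k$ is nondecreasing,
\begin{equation}
\label{below}
i_k\leq(\theta_k-y)^+ .
\end{equation}
A campaign \emph{matches} efficacy $v$ if in one of its equilibria every type's new utility is at least its vaccine payoff. It \emph{beats} $v$ if all these inequalities are strict.

A \emph{plan} is an arbitrary activity profile, imposed without regard to incentives and evaluated by $\pi_k$. Matching and beating are defined for plans in the same way. A plan may force people to have more partners than they want.

\section{The efficacy that abstinence can match}
\label{sec:results}

The first result shows that the harm from uniform abstinence depends on linearity. It applies in particular to every two-type population in which both types are active.

\begin{lemma}
\label{lem:cap}
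If $W_0<\theta_n$, then no uniform linear campaign matches any $v>0$. If in addition the types active at $W_0$ do not all have the same $Y_k$, then some uniform cap matches some $v>0$.
\end{lemma}
\begin{proof}
Type $n$ has a positive vaccine payoff, so matching requires $y\leq P$. Under a uniform linear campaign, \eqref{P} then gives $y=w(y+\tau)\geq w(y)>\kappa w(y)\geq y$, a contradiction.

For the second claim, note that $W_0<Y_n$. Take $y$ slightly below $W_0$ and let each $k<n$ choose $(\theta_k-y)^+$. Prevalence equals $y$ if type $n$ chooses
\[
K(y):=\frac{\sum_{k<n}\alpha_k(\theta_k-y)^+(y-Y_k)}{\alpha_n(Y_n-y)} .
\]
This function is Lipschitz near $W_0$, and $K(W_0)=\theta_n-W_0$. Continuity gives $K(y)>(\theta_{n-1}-y)^+$, and $w(y)>y$ gives $K(y)<\theta_n-y$. The profile is thus an equilibrium under the uniform cap $K(y)$. Type $n$ obtains $\frac12(\theta_n-y)^2-O((W_0-y)^2)$, which exceeds $\frac12(\theta_n-W_0)^2$ for $y$ close to $W_0$. Fix such a $y$. As $v\to0$, every limit point of $P$ is a fixed point of $w$ no greater than $W_0$, so $P\to W_0$. The cap therefore matches all small $v$.
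\end{proof}

How much a campaign can achieve depends on who participates at the baseline. Consider two assumptions.
\begin{itemize}
\item[(A)] All types are active: $W_0<\theta_1$.
\item[(B)] Only the least infected may be inactive: $W_0<\theta_k$ whenever $Y_k>Y_1$.
\end{itemize}
Assumption (B) is weaker than (A). It holds if the inactive are uninfected, and also in every two-type population in which somebody is active. Define
\[
v_U:=\max_{1\leq s\leq2}\frac{s(s^2-1)(2-s)^2}{2}\approx0.2428 .
\]
The main result follows.

\begin{prop}
\label{prop:main}
In the table below, no intervention of the kind named in a row matches an efficacy above the entry, in any population satisfying the assumption of the column.
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{lcc}
\hline
 & \textup{(A)} & \textup{(B)}\\
\hline
Uniform linear campaign & $0$ & $0$\\
Uniform campaign & $v_U$ & $1/\sqrt2$\\
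Targeted linear campaign & $1/4$ & $1/2$\\
Targeted campaign & $1/2$ & $1/\sqrt2$\\
Plan & $\sqrt{10\sqrt5-22}\approx0.6006$ & $4/5$\\
\hline
\end{tabular}
\end{center}
Conversely, every positive efficacy below an entry is beaten by such an intervention in some two-type population that satisfies the assumption and has a stable baseline.
\end{prop}

The Appendix contains the remaining proofs. For the intuition behind $1/2$ in column (A), suppose that the carriers belong to a very small group and that all $\theta_k$ and $W_0$ are close to $1$ after scaling. Holding that group a fraction $d$ below its desired activity lowers prevalence to $1-d$, as a vaccine of efficacy $d$ would. An unrestricted person then obtains $d^2/2$, but the restricted group keeps only the share $1-d^2$ of this surplus. To them the campaign is worth an efficacy of $d\sqrt{1-d^2}\leq1/2$. A linear campaign also lowers the enjoyment of the contacts that still occur. The group then keeps the share $(1-d)^2$, which is worth an efficacy of $d(1-d)\leq1/4$.

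The upper bounds in the second and fourth rows use only the old utility, so they hold even if the disutility $g_k$ is ignored in evaluating welfare. Under (A), they also identify who objects: above the stated efficacy, the disease carriers on average strictly prefer the vaccine.

A uniform campaign faces an extra difficulty. It can restrain the carriers separately only if their preferences differ from those of others, but a large difference drives the others out at the baseline. The constant $v_U$ reflects this trade-off, and a simple cap comes close to it.

\begin{example}
\label{ex:cap}
In the units of \cite{heinsalu2019}, let $\psi=0.025$, $(\alpha_1,\alpha_2)=(0.99,0.01)$, $(Y_1,Y_2)=(0,1)$ and $(\theta_1,\theta_2)=(0.03,0.04)$. At the baseline, $W_0\approx0.0186$, activities are about $(0.227,0.427)$ and payoffs about $(0.0013,0.0046)$. Under a uniform cap at $0.4$, it is an equilibrium for both types to choose $0.4$, with prevalence $0.01$ and payoffs $(0.004,0.008)$. A vaccine of efficacy $0.23$ yields only about $(0.0033,0.0079)$.
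\end{example}

By comparison, Example~1 of \cite{heinsalu2019}, read as a fall in the high type's $\theta$ from $0.47$ to $0.46$, is a targeted linear campaign matching $v\approx0.014$. Proposition~\ref{prop:main} shows that when all types are active, this effect can be pushed to any efficacy below $1/4$ and to none above.

The last three bounds in column (A) can be refined using the responsiveness of behaviour. Let $\mu:=\sum_k\alpha_k\theta_k$. Under (A), total activity is $\mu-W_0$, so its \emph{elasticity} with respect to prevalence is $W_0/(\mu-W_0)$ in absolute value. For $c\in[0,1]$ and $d:=\sqrt{1-c^2}$, define
\[
\lambda(c):=
\begin{cases}
c&\text{for targeted linear campaigns,}\\
1-d&\text{for targeted campaigns,}\\
(1-d)/(1+d)&\text{for plans.}
\end{cases}
\]

\begin{prop}
\label{prop:elastic}
Fix $\eta>0$ and one of these three kinds of intervention. If \textup{(A)} holds and the elasticity is at most $\eta$, then every matched efficacy satisfies
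\begin{equation}
\label{elastic}
v\leq\max_{0\leq c\leq1}\Big\{c[1-\lambda(c)]-\frac{1-c}{\eta}\Big\}.
\end{equation}
Every positive efficacy below this bound is beaten in some two-type population that satisfies these conditions and has a stable baseline.
\end{prop}

For linear campaigns, the bound is $\frac14[(1-1/\eta)^+]^2$. Under (A), they therefore match no vaccine unless the elasticity exceeds one. For general targeted campaigns, the bound is at most $\eta/2$, because $cd-(1-c)/\eta\leq d-d^2/(2\eta)$. For instance, if the elasticity is $0.2$, then no campaign matches an efficacy above $10\%$.

Some assumption on participation is necessary. With three types, even a uniform campaign can beat any given imperfect vaccine.

\begin{example}
\label{ex:three}
Fix $v\in(0,1)$ and take $\delta>0$ small. Let $(\theta_1,\theta_2,\theta_3)=(\delta,\kappa,2)$, $(Y_1,Y_2,Y_3)=(0,1,1)$ and
\[
\frac{\alpha_2}{\alpha_1}=\frac{\delta}{8-4\delta},\qquad
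\frac{\alpha_3}{\alpha_1}=\frac{\delta^2}{(8-4\delta)(2-\kappa)} .
\]
For $p<\delta$, the inequality $\alpha_2(\kappa-p)^2>\alpha_1\delta^2/4\geq\alpha_1p(\delta-p)$ implies $\kappa w(p)>p$. For $p\geq\delta$, $w(p)=1$. Hence $W_0=1$ and $P=\kappa$, and the vaccine payoffs are $0$, $0$ and $\frac12(2-\kappa)^2$.

The uniform campaign $g(i)=(\kappa-\delta/2)(i-\delta)^+$ has an equilibrium with activities $(\delta/2,\delta,2-\kappa)$ and prevalence $\delta/2$. The new utilities are $\delta^2/8$, $\delta(\kappa-\delta)$ and $\frac12(2-\kappa)^2+\delta(\kappa-\delta/2)$, so the campaign beats $v$.
\end{example}

\section{Discussion}
\label{sec:discussion}

The last three constants in column (A) do not require quadratic payoffs or equal satiation across types. Let the payoff be $u_k(i_k)-Wi_k$, where $u_k(0)=0$ and $u_k'$ is continuous, strictly decreasing and eventually negative. Let $D_k(p)$ be the optimal activity at cost $p$ per partner. The next result measures curvature by the concavity of a power of demand, as \cite{anderson+renault2003} do in bounding oligopoly surplus.

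\begin{prop}
\label{prop:general}
Let $W_0$ be an equilibrium with $D_k(W_0)>0$ for all $k$. Evaluate the vaccine at an equilibrium whose cost per partner satisfies $P\leq\kappa W_0$, meaning that the composition of the pool does not worsen.
\\ 1) If every $u_k'$ is concave, then the last three upper bounds in column \textup{(A)} hold.
\\ 2) If $\nu>0$ and every $D_k^{1/\nu}$ is concave on $[0,W_0]$, then no targeted linear campaign matches an efficacy above $\nu(1+\nu)^{-1-1/\nu}$. This bound is sharp.
\end{prop}

Among concave marginal benefits, the quadratic model thus gives these interventions their greatest reach. The bound in part 2 tends to $1$ as $\nu\to\infty$, so some restriction on curvature is needed. The constant $v_U$ is established only for the quadratic model.

The requirement that no type lose relative to the vaccine is also essential. Given $v$, take $h>1/\kappa$, $m=1/(5h)$, $(\theta_1,\theta_2)=(1,h)$, $\alpha_2=\epsilon$ and $(Y_1,Y_2)=(0,m/\epsilon)$. Then $w(1/2)<1/2$, so (A) holds. A uniform cap at $1-m$ has an equilibrium with prevalence $m$, whereas $P\geq\kappa w(0)\to\kappa mh>m$ as $\epsilon\to0$. For small $\epsilon$, a fraction $1-\epsilon$ of people therefore prefer the cap.

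The bounds do not extend to the long run. Consider a homogeneous susceptible-infected population with the same quadratic payoff and with reproduction number $Bi$. Under the vaccine, its steady-state prevalence is $W=[1-1/(\kappa Bi)]^+$ and the cost per partner is $\kappa W$. Let $\theta=\kappa/2$. Any equilibrium has $i>0$, hence $W<1/2$ and $i<2/(\kappa B)$, so the payoff is below $2/(\kappa B)^2$. Without the vaccine, a cap at $1/B$ removes the disease and yields $\theta/B-1/(2B^2)$, which is greater for large $B$.

In the short run, the case for medical intervention in \cite{heinsalu2019} thus holds against all abstinence campaigns once the vaccine is good enough. In his model with both types active, a suitable cap always matches a weak vaccine, but no campaign matches one that is more than half effective.

\appendix
\section{Appendix}

Define $m:=\sum_k\alpha_kY_k$ and $h:=\sum_k\alpha_kY_k\theta_k/m$. The number $h$ is the mean of $\theta_k$ among carriers, and $h\geq\mu$ because $Y_k$ and $\theta_k$ are ordered alike. For $p\leq\theta_1$,
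\[
w(p)=\frac{m(h-p)}{\mu-p}.
\]
Under (A), $P<W_0<\theta_1$, so
\begin{equation}
\label{fixed}
m(h-W_0)=W_0(\mu-W_0),\qquad \kappa m(h-P)=P(\mu-P).
\end{equation}
For an activity profile, let $\bar q:=\sum_k\alpha_ki_k$ be mean activity and $q:=\sum_k\alpha_kY_ki_k/m$ be mean activity among carriers. Under (A), their ratios to the corresponding means under the vaccine are
\[
\bar r:=\frac{\bar q}{\mu-P},\qquad r:=\frac{q}{h-P}.
\]

\begin{lemma}
\label{lem:aggregate}
Assume \textup{(A)}. Suppose a profile with prevalence $y$ gives the carriers an average old utility at least equal to their average vaccine payoff. Then $0<y\leq P$ and
\begin{equation}
\label{agg}
\frac{\kappa y}{P}=\frac{r}{\bar r},\qquad r+\frac1r\leq2\,\frac{h-y}{h-P}.
\end{equation}
If the profile is an equilibrium of a campaign, then $\bar r\leq\frac{\mu-y}{\mu-P}$. If it is a plan matching $v$, then $\bar r+1/\bar r\leq2\frac{\mu-y}{\mu-P}$.
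\end{lemma}
\begin{proof}
Twice the difference between the old utility and the vaccine payoff of type $k$ is
\[
(P-y)(2\theta_k-P-y)-(\theta_k-y-i_k)^2,
\]
which is concave in $(\theta_k,i_k)$. Jensen's inequality with weights $\alpha_kY_k/m$ gives $2(h-y)q-q^2\geq(h-P)^2>0$. Thus $q>0$ and $y>0$. Dividing by $q(h-P)$ gives the inequality in~\eqref{agg}, and $r+1/r\geq2$ then gives $y\leq P$. The equality follows from $mq=y\bar q$ and~\eqref{fixed}. For a campaign, average~\eqref{below} to obtain $\bar q\leq\mu-y$. For a plan, repeat the Jensen step with weights $\alpha_k$.
\end{proof}

Since $g_k\geq0$, the lemma applies to every intervention that matches $v$ under (A).

\begin{proof}[Proof of Proposition~\ref{prop:elastic}]
\emph{Upper bound.} Let $c:=\frac{\mu-P}{\mu-y}\in(0,1]$. The positive solutions of $x+1/x\leq2/c$ form the interval $[\frac{1-d}{c},\frac{1+d}{c}]$. Because $h\geq\mu$ implies $\frac{h-y}{h-P}\leq\frac1c$, Lemma~\ref{lem:aggregate} gives $r\geq\frac{1-d}{c}$. It also gives $\bar r\leq\frac1c$ for campaigns and $\bar r\leq\frac{1+d}{c}$ for plans. Under a linear campaign, the new utility in equilibrium is $i_k^2/2$, so matching implies $i_k\geq\theta_k-P$ and $r\geq1$.

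In each case, $\kappa y/P=r/\bar r\geq\lambda$, where $\lambda:=\lambda(c)$. By the definition of $c$ and~\eqref{P},
\begin{equation}
\label{chain}
0\leq(1-c)\mu=P-cy\leq\frac{P}{\kappa}(\kappa-c\lambda)\leq W_0(\kappa-c\lambda).
\end{equation}
Substituting $\mu/W_0\geq1+1/\eta$ and $\kappa=1-v$ gives~\eqref{elastic}.

\emph{Sharpness.} Let $v>0$ be below the bound. Choose $c,m\in(0,1)$ with $\frac{m}{1-m}<\eta$ and $v<c(1-\lambda)-(1-c)\frac{1-m}{m}$, where $\lambda=\lambda(c)\in(0,1)$. The last inequality is equivalent to
\begin{equation}
\label{strict}
c(1-\lambda m)>1-\kappa m.
\end{equation}
Take $(\theta_1,\theta_2)=(1,1+\epsilon)$, $\alpha_2=\epsilon$ and $(Y_1,Y_2)=(0,m/\epsilon)$. On $[0,1]$, $w(p)=m\frac{1+\epsilon-p}{1+\epsilon^2-p}$. As $\epsilon\to0$, $w\to m$ and $w'\to0$ uniformly on compact subsets of $[0,1)$. Hence $W_0\to m$ and $P\to\kappa m$. For small $\epsilon$, (A) holds, the baseline is stable and the elasticity is below $\eta$. Both vaccine payoffs tend to $\frac12(1-\kappa m)^2$.

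Set $y=\lambda m$ and $z=1-y$. Let $i_1=z$ for campaigns and $i_1=(1+d)z$ for plans, and let
\begin{equation}
\label{itwo}
i_2=\frac{(1-\epsilon)y}{m-\epsilon y}\,i_1 .
\end{equation}
Prevalence then equals $y$, and $i_2\to\lambda i_1$. For campaigns, $i_2<\theta_2-y$ when $\epsilon$ is small. The profile is therefore an equilibrium if $g_1=0$ and type 2 faces either $\tau_2=\theta_2-y-i_2$ (the linear case) or a cap at $i_2$ (the general targeted case).

In the linear case, $i_2\to cz$ and the new utility of type 2 is $i_2^2/2$. In the other two cases, $i_2\to(1-d)z$ and the payoff of type 2 tends to $\frac12(z^2-d^2z^2)$. Each of these limits equals $\frac12c^2z^2$. Type 1 obtains $\frac12z^2$ under the campaigns and $\frac12c^2z^2$ under the plan. By~\eqref{strict}, the intervention beats $v$ for small $\epsilon$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:main}]
The first row follows from Lemma~\ref{lem:cap}.

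\emph{Column (A), last three rows.} Letting $\eta\to\infty$ in Proposition~\ref{prop:elastic} shows that the sharp bound is $\max_cc[1-\lambda(c)]$. This is $\max c(1-c)=1/4$ for linear campaigns and $\max cd=1/2$ for targeted campaigns. For plans, the square of the objective is $4d^2(1-d)/(1+d)$. It is maximised where $d^2+d=1$, with value $10\sqrt5-22$.

\emph{Column (A), upper bound for uniform campaigns.} Under a uniform campaign, adding the optimality conditions of types $k$ and $l$ gives $(\theta_k-\theta_l)(i_k-i_l)\geq0$. Activity and infection are thus ordered alike, so $y\geq m$. Define
\[
t:=\frac{h-P}{\mu-P}\geq1,\quad
\gamma:=\frac{P-y}{h-P}\geq0,\quad
\omega:=\frac{\mu-P}{P},\quad
a:=\frac{W_0-P}{\mu-P}\in(0,1),
\]
and define $s\geq1$ by $\gamma=\frac{(s-1)^2}{2s}$. From here on, $\gamma$ is regarded as this increasing function of $s$.

Lemma~\ref{lem:aggregate} gives $r+1/r\leq2(1+\gamma)=s+1/s$, so $r\geq1/s$. It also gives $\bar r\leq1+\gamma t$. By~\eqref{fixed}, $\kappa m/P=1/t$. Combining these facts with $y\geq m$ and $y/P=1-\gamma t\omega$ yields
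\begin{equation}
\label{two}
\kappa-\gamma t\kappa\omega=\frac{\kappa y}{P}\geq\max\Big\{\frac1t,\frac{1}{s(1+\gamma t)}\Big\}.
\end{equation}
Dividing the first equation in~\eqref{fixed} by the second gives $1-a/t=\kappa(1+a\omega)(1-a)$. Rearranging and applying the Cauchy--Schwarz inequality,
\[
\kappa\omega=\frac va+\frac{1-1/t}{1-a}\geq\big(\sqrt v+\sqrt{1-1/t}\,\big)^2 .
\]
Substitution into~\eqref{two} yields
\begin{equation}
\label{G}
1-v\geq G(s,t):=\max\Big\{\frac1t,\frac{1}{s(1+\gamma t)}\Big\}+\gamma\big(\sqrt{vt}+\sqrt{t-1}\,\big)^2 .
\end{equation}

Holding $v$ fixed, the point $(s,t)$ can be moved within $[1,\infty)^2$ to the curve $t=s(1+\gamma t)$ without increasing $G$.
\begin{itemize}
\item If $t<s(1+\gamma t)$, then lower $s$ until equality holds, which happens at some $s\geq1$. The maximum in~\eqref{G} stays at $1/t$ and the second term falls.
\item If $t>s(1+\gamma t)$, then lower $t$ until equality holds, which happens at some $t\geq1$. Along the way, the maximum is $1/[s(1+\gamma t)]$, whose derivative in $t$ is at least $-\gamma$. The second term is $\gamma[t-1+vt+2\sqrt{vt(t-1)}]$, whose derivative is at least $\gamma$. Thus $G$ is nondecreasing in $t$ on this segment.
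\end{itemize}

It therefore suffices to consider~\eqref{G} on the curve, where $1/t=1/s-\gamma$. There,
\[
b^2:=1-\frac1t=\frac{s^2-1}{2s},\qquad
\frac{1-\gamma t}{1+\gamma t}=1-2s\gamma=s(2-s),
\]
with $b\geq0$. Inequality~\eqref{G} becomes $b^2-v\geq\gamma t(\sqrt v+b)^2$. Dividing by $\sqrt v+b>0$ and rearranging gives $\sqrt v\leq b\,s(2-s)$. Hence $s<2$ and $v\leq\frac12s(s^2-1)(2-s)^2\leq v_U$.

\emph{Column (A), sharpness for uniform campaigns.} Let $v<v_U$ and let $s\in(1,2)$ attain $v_U$. Set
\[
m=\frac1{2s^2-1},\qquad h=s^4m,\qquad \rho=s^2m<1 .
\]
Take $(\theta_1,\theta_2)=(1,h)$, $\alpha_2=\epsilon$ and $(Y_1,Y_2)=(0,m/\epsilon)$. Here $h-1=m(s^2-1)^2>0$ and $\mu=1+\epsilon(h-1)$. On $[0,1]$, the ratio $R_\epsilon(p):=p/w(p)=\frac{p(\mu-p)}{m(h-p)}$ converges uniformly as $\epsilon\to0$ to
\[
R_0(p)=\frac{p(1-p)}{m(h-p)}=1-\frac{(\rho-p)^2}{m(h-p)} .
\]
Since $R_\epsilon(\rho)>R_0(\rho)=1$, the baseline satisfies $W_0<\rho$, so (A) holds. The baseline is the smaller of two distinct roots of the quadratic $m(h-p)-p(\mu-p)$, so it is stable.

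Under a uniform cap at $1-m$, it is an equilibrium for both types to choose $1-m$, with prevalence $m$. Type 1 obtains $\frac12(1-m)^2$. Type 2 obtains
\[
\tfrac12[(h-m)^2-(h-1)^2]=\tfrac12(h-p^*)^2,\qquad\text{where }p^*:=h-2sm(s^2-1).
\]
This equation implies $p^*>m$, so the cap beats $v$ whenever $P>p^*$. Direct calculation gives $\rho-p^*=ms(s^2-1)(2-s)>0$, and therefore $R_0(p^*)=1-v_U<\kappa$. The function $R_0$ increases on $[0,\rho]$, so for small $\epsilon$, $R_\epsilon<\kappa$ on all of $[0,p^*]$. Thus $\kappa w$ has no fixed point there, and $P>p^*$.

\emph{Column (B), upper bounds.} Type $n$ has a positive vaccine payoff, so matching implies $0<y\leq P$. Put $z_k:=(\theta_k-y)^+$. If $Y_k>Y_1$, then (B) and~\eqref{P} give
\[
\frac{\theta_k-P}{z_k}\geq1-\frac{P}{\theta_k}\geq v.
\]
For such a type, matching under a linear campaign implies $i_k\geq vz_k$. In all cases it implies $(z_k-i_k)^2\leq(1-v^2)z_k^2$. Hence $i_k\geq\ell z_k$, where $\ell:=v$ for linear campaigns and $\ell:=1-\sqrt{1-v^2}$ otherwise.

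Every type has $i_k\leq\beta z_k$. For campaigns, $\beta=1$ by~\eqref{below}. For plans, $\beta=2$ because payoffs must be nonnegative. Therefore
\[
y-Y_1=\frac{\sum_k\alpha_ki_k(Y_k-Y_1)}{\sum_k\alpha_ki_k}\geq\frac{\ell}{\beta}[w(y)-Y_1].
\]
As $\ell\leq\beta$ and $Y_1\geq0$, this gives $y\geq\ell w(y)/\beta$. By~\eqref{P}, $w(y)\geq y/\kappa$, so $\ell\leq\beta(1-v)$. Solving gives $v\leq1/2$ for linear campaigns, $v\leq1/\sqrt2$ for all campaigns and $v\leq4/5$ for plans.

\emph{Column (B), sharpness.} For small $\delta\in(0,\kappa)$, take $(\theta_1,\theta_2)=(\delta,1+\delta)$, $(Y_1,Y_2)=(0,1)$ and $\frac{\alpha_2}{\alpha_1}=\frac{\delta^2}{4(\kappa-\delta)}$. For $p<\delta$,
\[
\alpha_2(\theta_2-p)(\kappa-p)>\alpha_1\delta^2/4\geq\alpha_1p(\delta-p),
\]
so $\kappa w(p)>p$. For $p\geq\delta$, $w(p)=1$. Hence $P=\kappa$ and $W_0=1$, the baseline is stable and (B) holds. The vaccine payoff is $0$ for type 1 and tends to $v^2/2$ for type 2 as $\delta\to0$.

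For $\beta\in[1,2)$, let $i_1=\beta\delta/2$ and $i_2=\frac{\beta(\kappa-\delta)}{1-\delta/2}$. Prevalence is then $y=\delta/2$, type 1 has a positive payoff, and $i_2\to\beta\kappa$. If $\beta=1$, then type 1 is best responding and $i_1<i_2<\theta_2-y$ for small $\delta$. The profile is thus an equilibrium both of a linear campaign aimed at type 2 and of a uniform cap at $i_2$.

Under the linear campaign, the new utility of type 2 tends to $\kappa^2/2$, which exceeds $v^2/2$ if $v<1/2$. Under the cap, it tends to $(1-v^2)/2$, which exceeds $v^2/2$ if $v<1/\sqrt2$. As a plan, the profile gives type 2 the limit payoff $\beta\kappa-\beta^2\kappa^2/2$. For $\beta$ near $2$, this is near $2\kappa v$, which exceeds $v^2/2$ if $v<4/5$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:general}]
The indirect utility $\max_i\{u_k(i)-pi\}$ strictly decreases in $p$ while it is positive, so matching implies $y\leq P$ and $i_k>0$ for all $k$. Put $x_k:=D_k(P)>0$, $r_k:=i_k/x_k$ and $c:=\frac{W_0-P}{W_0-y}\in(0,1]$. The profile $(x_k)$ has prevalence $P/\kappa$ in~\eqref{W}, so
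\[
\frac{\kappa y}{P}\geq\frac{\min_kr_k}{\max_kr_k}.
\]
If this ratio is at least $\lambda$, then~\eqref{chain} with $W_0$ in place of $\mu$ gives $v\leq c(1-\lambda)$. It remains to bound the ratio.

For part 2, $P=cy+(1-c)W_0$ and concavity give $x_k\geq c^\nu D_k(y)$. Every campaign has $i_k\leq D_k(y)$, so $r_k\leq c^{-\nu}$. A matching linear campaign has $y+\tau_k\leq P$, so $r_k\geq1$. Hence $v\leq c(1-c^\nu)\leq\nu(1+\nu)^{-1-1/\nu}$.

For sharpness, let $u_k'(i)=\theta_k-i^{1/\nu}$ and take $c$ with $v<c(1-c^\nu)$. Set $\lambda=c^\nu$ and choose $m<1$ satisfying~\eqref{strict}. Use the population from the proof of Proposition~\ref{prop:elastic}. Again $w$ is nondecreasing and tends to $m$ uniformly on compact subsets of $[0,1)$, so the smallest equilibria satisfy $P\leq\kappa W_0$, $W_0\to m$ and $P\to\kappa m$. Let $y=\lambda m$ and $i_1=(1-y)^\nu$, and define $i_2$ by~\eqref{itwo}. For small $\epsilon$, this is an equilibrium with $\tau_1=0$ and $\tau_2=\theta_2-y-i_2^{1/\nu}>0$. Moreover, $y+\tau_2\to1-c(1-y)<\kappa m$. Both types face a cost per partner below $P$, so the campaign beats $v$.

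For part 1, concavity of $u_k'$ makes $D_k$ concave on $[0,W_0]$. The argument above with $\nu=1$ covers linear campaigns and gives $r_k\leq1/c$ for every campaign. Next, $u_k'(0)\geq W_0$ and $u_k'(x_k)=P$. By concavity, $u_k'(j)-P$ is at least $(W_0-P)(1-j/x_k)$ for $j\leq x_k$ and at most this for $j\geq x_k$. Integrating between $i_k$ and $x_k$ gives the first inequality below, and matching gives the second:
\[
\frac{(W_0-P)(x_k-i_k)^2}{2x_k}\leq[u_k(x_k)-Px_k]-[u_k(i_k)-Pi_k]\leq(P-y)i_k .
\]
Thus $r_k+1/r_k\leq2/c$, so $r_k\in[\frac{1-d}{c},\frac{1+d}{c}]$. The ratio is at least $1-d$ for campaigns and at least $\frac{1-d}{1+d}$ for plans, which yields the stated constants.
\end{proof}

\end{document}
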